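# Marginal Stability and Normal Modes of Quenched Soft Spheres in the Limit of Large Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study harmonic spheres in $d$-dimensional Euclidean space, at packing fractions of order $d\,2^{-d}$, relaxed from ideal-gas positions by gradient steps of bounded length. The limit $d\to\infty$ is taken before the long-time limit. We prove that the bulk spectrum of the Hessian is a shifted Marchenko–Pastur law, determined by the contact number $z$ and the scaled pressure $p$. Whatever the thermal history, any gap at the bottom of this law closes as force balance is approached. For small steps, long times and weak but nonzero noise, the system is marginally stable at all but a vanishing fraction of times. At positive pressure this gives $z/2d=(1+\sqrt p)^2$ and an explicit density of states with $D(\omega)\propto\omega^2$ at low frequency. These two laws hold at every sufficiently large density and, with a barostat, at every positive pressure. Without noise we exclude a gap, but not saddles.

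**Significance.** Theories of the boson peak in jammed matter rest on two hypotheses: that the Hessian of a packing behaves like a Wishart matrix, and that a quench stops at the limit of stability. Here both are derived, in large dimension, from the equations of motion of the spheres. The absence of a gap is traced to the translation invariance of the initial gas.

**Introduction –** Amorphous solids have more slow vibrations than Debye's theory predicts. The standard microscopic setting for this problem is a packing of harmonic spheres obtained by relaxing random positions. In simulations, its contact number exceeds the isostatic value $2d$ by an amount proportional to $\sqrt p$ [1]. Below a frequency $\omega_*\propto z-2d$, its density of states grows as $\omega^2/\omega_*^2$, over a range that widens with $d$ [2,3]. Scaling and effective-medium arguments give both laws if the packing is assumed to be *marginally stable* [4,5].

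Franz, Parisi, Urbani and Zamponi [6] obtained a gapless Marchenko–Pastur (MP) spectrum for the ground states of the perceptron, using the replica method. They proposed that it also describes spheres in large dimension. This proposal faces two difficulties. Spheres have no quenched patterns, since their contact directions are produced by the dynamics. Moreover, a quench need not find a ground state, so equilibrium theory does not say whether its outcome is marginal.

The MP law is known for random networks with independent bond directions [7,8]. Ikeda and Shimada [9] assumed the Wishart form and marginality for spheres, deduced the contact law and the spectrum, and left a derivation without this ansatz open. Manacorda and Zamponi [10] obtained the MP law in the unjammed phase from the dynamical mean-field equations of [11], under an assumption on the decay of memory. They set the jammed phase aside because it ages. Recent rigorous work on the perceptron treats its free energy and its equilibrium jamming point [12]. For spherical spin glasses, relaxation to marginal states was predicted in [13]. Huang and Sellke [14] proved that, in zero field, Langevin dynamics does not find strictly stable wells in bounded time.

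We treat the spheres themselves, with $d\to\infty$ at a fixed number of steps. We prove that *(i)* the bulk spectrum has the form found in [6] at every step; *(ii)* no annealing schedule leaves a gap at force balance; *(iii)* a long quench with small steps and weak noise is marginal at most times. No ansatz for the aging solution is needed.

The proof uses the tree structure of high-dimensional Poisson graphs [15] and Gaussian conditioning [16]. The idea of excluding wells by continuously perturbing the initial condition comes from [14], and our use of a hierarchy of such perturbations is inspired by [17]. The additional tasks here are to control the gaps between spheres uniformly in time, and to exclude contacts that carry no force, at which the Hessian is discontinuous.

**The model –** The initial centres $x_i^0$ form a Poisson process on $(\mathbb R/L\mathbb Z)^d$ with intensity $d\hat\varphi/V_d$, where $V_d$ is the volume of the unit ball. There are $N$ spheres of diameter one, and the packing fraction is $\hat\varphi\,d\,2^{-d}$. With $r_{ij}=|x_i-x_j|$ and $a_\pm=\max(\pm a,0)$, the energy, gaps and contact forces are
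$$U=\tfrac12\sum_{i<j}(1-r_{ij})_+^2,\qquad h_{ij}=d(r_{ij}-1),\qquad f_{ij}=(h_{ij})_-.\tag{1}$$
Put $\mathbf w_i=\sqrt2\,d\,(x_i-x_i^0)$ and $\mathbf F_i=-(d/\sqrt2)\nabla_iU$. Coincident centres, if any, contribute zero to derivatives.

A *schedule* is a sequence of step sizes $\eta_k>0$ and temperatures $\Theta_k\ge0$, independent of $d$. The dynamics is
$$\mathbf w_i^{k+1}=\mathbf w_i^k+\operatorname{cap}\big(\eta_k\mathbf F_i^k+\sqrt{2\eta_k\Theta_k}\,\mathbf s_i^k\big).\tag{2}$$
The $\mathbf s_i^k$ are independent standard Gaussian vectors, and cap is the projection on the ball of radius $\sqrt d$. This is discretized Langevin dynamics at temperature $\Theta_k/d^2$, with a maximal step length. For small steps the cap will turn out to be inactive in the limit.

If particle $i$ has $z_i$ contacts, we define its **contact density** $z_i/2d$, its **pressure** $\sum_jf_{ij}/2d$ and its **residual force** $|\mathbf F_i|/\sqrt d$. The **Hessian** is $M=\frac12\nabla^2U$. Contact density and pressure play the roles of $[1]$ and $\zeta$ in [6].

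**Vibrational spectrum –** For $c,p\ge0$ let $\lambda_\pm=(\sqrt c\pm1)^2-p$ and
$$\rho_{c,p}(d\lambda)=(1-c)_+\,\delta_{-p}+\frac{\sqrt{(\lambda-\lambda_-)(\lambda_+-\lambda)}}{2\pi(\lambda+p)}\,1_{[\lambda_-,\lambda_+]}\,d\lambda .\tag{3}$$
The bottom of its support is
$$\Lambda(c,p)=(\sqrt c-1)_+^2-p.\tag{4}$$
Marginal stability means $\Lambda=0$.

**Theorem 1.** *Fix $\hat\varphi>0$, a schedule and a step $k$. There are deterministic numbers $c_k,p_k,g_k$ such that the following limits hold in probability as $d,L\to\infty$, at any relative speed.*

- *The contact density, pressure and residual force of a uniformly chosen particle tend to $c_k,p_k,g_k$.*
- *The averages over particles of the first two tend to $c_k,p_k$.*
- *The eigenvalue distribution of $M$ tends weakly to $\rho_{c_k,p_k}$.*

Write $\Lambda_k=\Lambda(c_k,p_k)$.

**Theorem 2.** *For all $\hat\varphi,\varepsilon>0$ there is $g_*>0$ such that, for every schedule and every $k$,*
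$$g_k\le g_*\quad\Longrightarrow\quad\Lambda_k\le\varepsilon .$$
*Moreover $p_k\ge\hat\varphi/50-C_0$ at every step, where $C_0$ is an absolute constant.*

**Theorem 3.** *Fix $\hat\varphi>0$. For every $t\ge1$ there is $\eta_0(t)>0$ such that constant schedules $(\eta,\Theta)$ with $\eta\le\eta_0(t)$ have the following properties.*

*(a) If $\Theta=0$, then $\sum_{k<t/\eta}\eta g_k^2\le\hat\varphi$. Hence the time spent with $\Lambda_k>\varepsilon$ is bounded independently of $t$.*

*(b) For every $\varepsilon>0$ there is $\Theta_0(\hat\varphi,\varepsilon)>0$ such that, if $0<\Theta\le\Theta_0$ and $t\ge1/\Theta$, all but a fraction $\varepsilon$ of the steps $k<t/\eta$ satisfy*
$$g_k\le\varepsilon,\qquad|\Lambda_k|\le\varepsilon .$$

To reach a prescribed pressure $p_*>0$ we use a barostat. The diameter at step $k$ is $1+\ell_k/d$, so that all gaps are reduced by $\ell_k$. Here $\ell_0=0$ and $\ell_{k+1}=\ell_k+\eta(p_*-p_k)$, where $p_k$ is the deterministic limiting pressure.

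**Theorem 4.** *Theorems 1 and 3(b) hold with the barostat, with constants that also depend on $p_*$. The conclusion of 3(b) then includes $|p_k-p_*|\le\varepsilon$.*

**Dynamical analysis: the limiting landscape –** The limit of (2) will be a gradient descent in a Hilbert space, which we now construct.

Let $\mathcal H$ have orthonormal basis $(b_n)_{n\ge1}$. Let $(G_n)$ be independent standard Gaussians with joint law $P$, and put $G(u)=\sum_n\langle u,b_n\rangle G_n$. Pairs of spheres, with initial gap $h_0$, will be counted by the infinite measure
$$\nu=\alpha e^{h_0}dh_0\otimes P,\qquad\alpha=\hat\varphi/2 .$$
We write $\nu(\psi)$ for integrals. Independence and conditional expectations refer to $P$ at fixed $h_0$.

Choose an orthonormal basis of $L^2(\nu)$ in which each element is a Hermite polynomial in finitely many $G_n$, times a bounded function of $h_0$ supported between two consecutive integers. Enumerate it as $\psi_2,\psi_4,\dots$ so that $\psi_n$ involves only $G_m$ with $m<n$. A greedy enumeration achieves this.

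Define an isometry $T:L^2(\nu)\to\mathcal H$ by $T\psi_n=b_n$, and put $\psi_n=0$ for odd $n$. We call the elements of $\mathcal S=\ker T^*$, the closed span of the odd $b_n$, *seeds*. Set
$$Au=G(u)+T^*u,\qquad Z(w)=h_0+G(w)+\tfrac12\|w\|^2,\qquad h(w)=Z(w)+T^*w.\tag{5}$$
Here $Z$ is the gap that a pair would have if it did not interact, and $T^*w$ is its reaction. With $f=h(w)_-$, define
$$c(w)=\nu(h(w)<0),\qquad p(w)=\nu(f),\qquad E(w)=\tfrac12\nu(f^2).$$

Let $G_w(u)=G(u)+\langle w,u\rangle$. Shifting $h_0$ and applying the Cameron–Martin formula shows that
$$(Z(w),G_w)\text{ has the same law under }\nu\text{ as }(h_0,G).\tag{6}$$
In particular $\nu(Z\le x)=\alpha e^x$. For a unit vector $u$,
$$|G_w(u)|\le2\sqrt{Z_+}+|G_w(u)|\,1\{Z<G_w(u)^2/4\}.\tag{7}$$
By (6), the last term has all positive moments bounded independently of $w,u$.

On $\{h\le0\}$ we have $Z_+\le|T^*w|$. So for $\|w\|\le R$ this set has bounded measure, and (7) gives $\nu(1_{h\le0}G_w(u)^2)\le C_R\|u\|^2$. Since $h(w+u)=h(w)+G_w(u)+T^*u+\frac12\|u\|^2$, Taylor's formula with integral remainder gives, in the ball of radius $R$,
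$$|E(w+u)-E(w)-\langle\nabla E(w),u\rangle|\le C_R\|u\|^2,\qquad-\nabla E(w)=Tf+\nu(fG)+p(w)\,w .\tag{8}$$
The vector $\nu(fG)$ represents the functional $u\mapsto\nu(fG(u))$.

With $s_k=b_{2k+1}$, and with cap now the projection on the unit ball, the limiting dynamics is
$$w^0=0,\qquad w^{k+1}=w^k+\operatorname{cap}\big(-\eta_k\nabla E(w^k)+\sqrt{2\eta_k\Theta_k}\,s_k\big).\tag{9}$$
The numbers in Theorem 1 are $c_k=c(w^k)$, $p_k=p(w^k)$ and $g_k=\|\nabla E(w^k)\|$.

*The gap $h(w^k)$ has no atoms.* This is clear for $k=0$. Let $f^j=h(w^j)_-$ and $V_k=\operatorname{span}\{s_j,Tf^j:j<k\}$. By induction, $w^k\in V_k$ and $f^k$ is a function of $(h_0,G|_{V_k})$. Suppose $w^k\notin V_{k-1}$, which holds for $k=1$. Then $h(w^k)$ is a function of $(h_0,G|_{V_{k-1}})$ plus an independent nondegenerate Gaussian. So it has no atoms, and $f^k$ is not in the span of the earlier $f^j$. Hence $w^{k+1}\notin V_k$.

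*Generated subspaces.* For a closed subspace $\mathcal S'\subset\mathcal S$, let $\mathcal K$ be the smallest closed subspace containing $\mathcal S'$ and $TL^2(\mathcal F)$, where $\mathcal F=\sigma(h_0,G|_{\mathcal K})$. Minimality gives $\mathcal K=\mathcal S'\oplus TL^2(\mathcal F)$. The projection $\Pi$ on $\mathcal K$ therefore satisfies
$$\Pi T\psi=T\,\mathbb E[\psi|\mathcal F],\qquad T^*\Pi u=\mathbb E[T^*u|\mathcal F].\tag{10}$$
Call $u\perp\mathcal K$ *fresh*. For such $u$, $G(u)$ is independent of $\mathcal F$ and $\mathbb E[Au|\mathcal F]=0$. If $w\in\mathcal K$, then $\nabla E(w)\in\mathcal K$. Thus $w^k$ lies in the subspace $\mathcal K^k$ generated by $s_0,\dots,s_{k-1}$.

*Chains.* Let $S\in\mathcal F$ have measure $c\in(0,\infty)$. Let $e_0$ be a fresh unit vector with $T^*e_0=0$ on $S$. Define
$$e_{n+1}=c^{-1/2}\,T(1_SG(e_n)).$$
This map is an isometry of $\mathcal K^\perp$ whose range is orthogonal to $e_0$, so the $e_n$ are orthonormal.

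For $u\in\mathcal H$ put $a_n=\langle u,e_n\rangle$. Then $\nu(1_SAu\,G(e_n))=ca_n+\sqrt c\,a_{n+1}$. Also $\nu(1_SAu\,T^*e_n)$ equals $\sqrt c\,a_{n-1}+a_n$ for $n\ge1$, and vanishes for $n=0$. Hence
$$\nu(1_S\,Au\,Ae_n)-p\,a_n=(J_{c,p}\,a)_n ,\tag{11}$$
where $J_{c,p}+p$ is the Jacobi matrix with diagonal $(c,c+1,c+1,\dots)$ and off-diagonal $\sqrt c$. This is the Jacobi matrix of the MP law. The spectral measure of $J_{c,p}$ at the coordinate $n=0$ is thus $\rho_{c,p}$.

**Dynamical analysis: from spheres to the limit –** We prove Theorem 1 in five steps. Constants may depend on the final step $k$. By Mecke's formula it suffices to study a particle $o$ added to the Poisson process.

*Step 1: a tree.* Because of the cap, only pairs at initial distance at most $R_d=1+2(k+1)/\sqrt d$ can interact. Join these pairs by edges. The mean degree is $e^{O(\sqrt d)}$, and the motion of $o$ depends on a neighbourhood of bounded depth.

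Compare this graph with the tree in which every vertex has an independent Poisson set of children in its ball of radius $R_d$. A breadth-first exploration couples the two unless two nonadjacent vertices of the tree lie within distance $R_d$. Their difference is a sum of at least two independent uniform vectors of the ball. Without its last term, the sum is longer than $R_d/2$ with probability at least $1-2^{-d}$. The last term then brings it into the ball with probability at most $(15/16)^{d/2}$. At fixed depth there are $e^{O(\sqrt d)}$ pairs on average, so the coupling fails with exponentially small probability.

We now work on the tree. The initial gaps $h_0$ at $o$ form a Poisson process of intensity $2d\alpha(1+h_0/d)^{d-1}$. The initial directions $n_{ij}=-n_{ji}$ are independent and uniform. We use the mass transport principle $\mathbb E\sum_jX(o,j)=\mathbb E\sum_jX(j,o)$ [18].

For vertex fields $\mathbf u$ and symmetric edge fields $\boldsymbol\psi$, defined without reference to the root, put
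$$\|\mathbf u\|^2=\frac{\mathbb E|\mathbf u_o|^2}{d},\qquad\|\boldsymbol\psi\|^2=\frac{\mathbb E\sum_j\boldsymbol\psi_{oj}^2}{2d},$$
$$(\mathcal A\mathbf u)_{ij}=\frac{n_{ij}\cdot(\mathbf u_i-\mathbf u_j)}{\sqrt2},\qquad(\mathcal A^*\boldsymbol\psi)_i=\sum_j\frac{\boldsymbol\psi_{ij}n_{ij}}{\sqrt2}.$$
The sign $\approx$ means that the difference tends to zero in these norms.

A field is *tame* if $|\mathbf u_o|$, or $\sum_j|\boldsymbol\psi_{oj}|$, has fourth moment $e^{O(\sqrt d)}$. For tame fields, events of probability $O(e^{-d^{2/3}})$ can be ignored, and we call them negligible. Off a negligible event, all edges at $o$ have length $1+o(1)$ at all steps.

*Step 2: a frame bound.* Off a negligible event, every set $I$ of edges at $o$ satisfies
$$\Big\|\sum_{j\in I}n_{oj}n_{oj}^{\mathsf T}\Big\|\le C\Big(1+\frac1d\sum_{j\in I}(h_{0,oj})_+\Big).\tag{12}$$
Indeed, for a unit vector $v$ we have $\mathbb Ee^{d(n\cdot v)^2/4}\le\sqrt2$. The Poisson exponential formula and the inequality $e^{x_+}-1\le e^x$ give
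$$\mathbb E\exp\sum_j\big(\tfrac d4(n_{oj}\cdot v)^2-2(h_{0,oj})_+\big)_+\le e^{Cd}.$$
Markov's inequality on a $\frac14$-net of at most $9^d$ vectors proves (12).

For an integer $Y\ge1$, call an edge *near* if $|h_0|\le Y$ and *far* otherwise. Let $\chi$ be the indicator of near edges. By (12) and mass transport, tame fields satisfy
$$\|\chi\mathcal A\mathbf u\|\le C_Y\|\mathbf u\|+o(1),\qquad\|\mathcal A^*\chi\boldsymbol\psi\|\le C_Y\|\chi\boldsymbol\psi\|+o(1).\tag{13}$$

*Step 3: realizing $\mathcal H$ on the tree.* Give each vertex an independent Haar orthogonal matrix $O_i$. Since there are no cycles, the vectors $O_in_{ij}$ are independent over *ordered* pairs $(i,j)$. Multiply them by independent lengths to obtain the rows of independent standard Gaussian matrices $W_i$. Off a negligible event these lengths are $(1+o(1))\sqrt d$.

We construct in turn vectors $\xi_i^n\in\mathbb R^d$ and $\gamma_i^n=(\gamma_{ij}^n)_j$, and put $G_{n,ij}=(\gamma^n_{ij}+\gamma^n_{ji})/\sqrt2$. At stage $n$, the function $\psi_n$ can already be evaluated on every edge. At each vertex, let $\mathsf P$ project on the earlier $\xi^m$, and let $\mathsf Q$ project on the earlier edge vectors $\psi_m$. Primes denote new independent standard Gaussian vectors.

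- For odd $n$, put $\xi^n=\xi'$. For even $n$, put $\xi^n=(1-\mathsf P)W^{\mathsf T}q+\mathsf P\xi'$, where $q$ is the direction of $(1-\mathsf Q)\psi_n$, and then add $q$ to the range of $\mathsf Q$.
- Put $\gamma^n=(1-\mathsf Q)We+\mathsf Q\gamma'$, where $e$ is the direction of $(1-\mathsf P)\xi^n$.

If a direction is undefined, use a new Gaussian vector instead. Given everything revealed so far, the blocks $(1-\mathsf Q)W(1-\mathsf P)$ remain independent and standard Gaussian. Therefore all entries of the $\xi_i^n$ and $\gamma_i^n$ are independent standard Gaussians, independent of the initial gaps.

At $o$, the law of large numbers gives $\xi^m\!\cdot\xi^n/d\to\delta_{mn}$. For even $n$ it also gives $\psi_n\cdot\psi_m/2d\to\delta_{mn}$ and $\psi_n\cdot\gamma^m/2d\to\nu(\psi_nG_m)/\sqrt2$. We claim that, up to errors $o(\sqrt d)$ in probability,
$$\frac{W^{\mathsf T}\psi_n}{\sqrt{2d}}=\xi^n+\sum_{m<n}\nu(\psi_nG_m)\xi^m\quad(n\text{ even}),\qquad\frac{\chi W\xi^n}{\sqrt d}=\chi\Big(\gamma^n+\frac{\psi_n}{\sqrt2}\Big).\tag{14}$$

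To prove this, enlarge $Y$ to cover the supports of $\psi_1,\dots,\psi_n$ and use induction. We have $\|\chi W\|=O(\sqrt d)$, $q=\psi_n/\sqrt{2d}+o(1)$ and $e=\xi^n/\sqrt d+o(1)$. So the components orthogonal to $\mathsf P$ and $\mathsf Q$ are $\xi^n$ and $\chi\gamma^n$, up to the allowed error. In the first identity, the coefficient of $\xi^m$ is $\psi_n\cdot W\xi^m/(d\sqrt{2d})+o(1)$. It tends to $\nu(\psi_nG_m)$ by the second identity for $m<n$. In the second identity, the coefficient of $\psi_m$ is $\xi^n\cdot W^{\mathsf T}\psi_m/(2d\sqrt d)+o(1)$. It tends to $\delta_{mn}/\sqrt2$ by the first identity for $m\le n$. This proves (14). The errors divided by $\sqrt d$ have bounded fourth moments, so they also vanish in mean square.

For $u\in\mathcal H$ define $[u]_i=O_i^{-1}\sum_n\langle u,b_n\rangle\xi_i^n$. For a function $\psi(h_0,G)$, let $[\psi]$ be its evaluation on each edge. Then $\|[u]\|=\|u\|$ and $\|[\chi\psi]\|\to\|\chi\psi\|$. If tame fields satisfy $\mathbf u\approx[u]$ and $\chi\boldsymbol\psi\approx[\chi\psi]$, then
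$$\chi\mathcal A\mathbf u\approx[\chi Au],\qquad\mathcal A^*\chi\boldsymbol\psi\approx[T\chi\psi+\nu(\chi\psi G)].\tag{15}$$
For basis elements this is (14) with mass transport. The general case follows by finite approximation and (13). The $[s_k]_i$ are independent standard Gaussian vectors, independent of the tree, and we use them as the noise in (2).

We also need two cross terms to vanish. Rotate the branch at a child $j$ about the axis $n_{oj}$, and compensate in the matrices $O_i$ of that branch. This preserves the law and every $W_i$, and it rotates $[u]_j$. Given the edge fields and $[u]_o$, the components of the $[u]_j$ transverse to their axes are therefore centred and uncorrelated, and each is isotropic about its axis. The axial components are $O(1)$ in mean square over near edges, by (12) and mass transport. Hence, for bounded $\psi$,
$$\frac{[u]_o\cdot[u]_j}{d}\to0\ \text{ in measure on near edges},\qquad\frac1d\Big|\sum_j[\chi\psi]_{oj}[u]_j\Big|=o(\sqrt d)\ \text{ in probability}.\tag{16}$$

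*Step 4: the dynamics.* We show by induction that $\mathbf w^k\approx[w^k]$. Assume this at one step and drop the index. On near edges,
$$h_{ij}=h_0+\mathcal A\mathbf w+\frac{|\mathbf w_i-\mathbf w_j|^2}{4d}+O\Big(\frac{1+|\mathcal A\mathbf w|}{\sqrt d}\Big).$$
The third term is bounded, and by (16) it tends in measure to $\|w\|^2/2$. So (15) gives $\chi h_{ij}\approx[\chi h(w)]$. The same follows for the near forces. It also follows for the near contact indicators, because $h(w)$ has no atom.

Next we show that the set $\mathcal C$ of far contacts satisfies
$$\lim_{Y\to\infty}\limsup_{d\to\infty}\big\|(|h_0|+f)1_{\mathcal C}\big\|=0.\tag{17}$$
Write $\mathbf w=[u]+\Delta$, where $u$ is a finite combination of the $b_n$ with $\|w-u\|\le\varepsilon\le1$. Define
$$\Phi(v)=\sum_{j\text{ far}}(n_{oj}\cdot v)^2\,1\{h_{0,oj}\le4|n_{oj}\cdot v|\}.$$
Convexity of the norm gives $h_{ij}\ge h_0+\mathcal A\mathbf w$. On $\mathcal C$ we thus have $|h_0|+f\le3(h_0)_-+3|\mathcal A\mathbf w|$. Also $\max(h_0,|\mathcal A\mathbf w|)\le2|n_{ij}\cdot\mathbf w_i|$ at one endpoint $i$. By mass transport, the squared norm in (17) is at most
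$$C\int_{-\infty}^{-Y}x^2e^{x/2}dx+\frac Cd\,\mathbb E\big[\Phi([u]_o)+\Phi(\Delta_o)\big].$$

Off a negligible event, $[u]_o$ and $\Delta_o$ have length at most $C\sqrt d$. For large $Y$, the $\xi^n$ that enter $[u]$ do not involve the far rows of any $W_i$. The variables $n_{oj}\cdot[u]_o$ on far edges then have uniform Gaussian tails. So the contribution of $\Phi([u]_o)$ vanishes as $Y\to\infty$.

For the other term, apply (12) to the edges counted in $\Phi(\Delta_o)$:
$$\Phi(\Delta_o)\le C\Big(1+\frac{16\,\Phi(\Delta_o)}{Yd}\Big)|\Delta_o|^2 .$$
For large $Y$ this gives $\Phi(\Delta_o)\le2C|\Delta_o|^2$, which contributes $O(\varepsilon^2)$. This proves (17).

If $r^0$ denotes the initial distance, the exact force is
$$\mathbf F_o=\big(\mathcal A^*(fr^0/r)\big)_o+\frac1{2d}\sum_j\frac{f_{oj}}{r_{oj}}(\mathbf w_o-\mathbf w_j).$$
By (12) and (17), its far part divided by $\sqrt d$ is small in probability when $Y$ is large. For the near part use (15) and (16), approximating $\chi f$ by a bounded function in the latter. The result is
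$$[T\chi f+\nu(\chi fG)+\nu(\chi f)w]_o+o(\sqrt d).$$
The vector in brackets tends to $-\nabla E(w)$ as $Y\to\infty$, by the bound preceding (8). Hence $\mathbf F_o=-[\nabla E(w)]_o+o(\sqrt d)$ in probability.

The cap is Lipschitz, and $|[v]_o|/\sqrt d\to\|v\|$ for every $v$. So the next step of (2) matches (9) in probability. The steps are bounded, so it also matches in mean square, which closes the induction. The law of large numbers on near edges and (17) give convergence in $L^1$ of the contact density and pressure at $o$.

*Step 5: the spectrum.* On the torus, $M$ is a sum of one rank-one stiffness term per contact, minus $\mathcal L\otimes I_d$. Here $\mathcal L$ is the graph Laplacian with weights $f_{ij}/(2dr_{ij})$. Compare $M$ with
$$M^Y=\mathcal A^*\chi1_{h<0}\mathcal A-p_k .$$
There are three differences.

- Removing the stiffness of far contacts has rank at most $\varepsilon Nd$, with probability close to one for large $Y$, by (17).
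- Replacing each near stiffness term by its counterpart in $M^Y$ costs $o(1)$ in trace norm, because lengths are $1+o(1)$ and directions change by $o(1)$. The total cost is $o(Nd)$.
- All but $o(N)$ particles have $\mathcal L_{ii}=p_k+o(1)$ and $\sum_{j\ne i}\mathcal L_{ij}^2=o(1)$. So $\mathcal L-p_k$ is a matrix of rank $o(N)$ plus one of squared Hilbert–Schmidt norm $o(N)$.

By the rank, Lidskii and Hoffman–Wielandt inequalities, it suffices to treat $M^Y$ and then let $Y\to\infty$.

Probe $M^Y$ with the unused noise $[s_k]$. Form the chain for $\mathcal K^k$ with $e_0=s_k$ and $S=\{h(w^k)<0,\ |h_0|\le Y\}$. By (15) and (11), $M^Y$ acts asymptotically on the fields $[e_n]$ as $J_{\nu(S),p_k}$. Hence
$$\frac1d\,[s_k]_o\cdot\big((M^Y)^n[s_k]\big)_o\longrightarrow\int\lambda^n\,d\rho_{\nu(S),p_k}\quad\text{in }L^1 .$$
Averaging over the probe turns the left side into the $n$th moment of the local spectral measure at $o$. The limit law has compact support, so this measure converges weakly in probability. Its average over particles is the eigenvalue distribution. Theorem 1 follows. ∎

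**Dynamical analysis: translation invariance –** The constant in (8) grows with the displacement, so long times require other estimates. From now on $C$ depends only on an upper bound for $\alpha$.

An ideal gas remains ideal when its particles are moved independently. In $\mathcal H$ this has the following consequence.

**Lemma 1.** *Let $w\in\mathcal H$ and $V>0$. There is $w'$ with the same joint law of $(h,Z)$ as $w$, with $\|\nabla E(w')\|=\|\nabla E(w)\|$, and with the following property. For some nested family of generated subspaces, with projections $\Pi_\beta$, the quantity $\|w'-\Pi_\beta w'\|^2$ takes every value in $[0,V]$.*

*Proof.* Fix a seed $y$. Define $\iota$ to be the identity on $\mathcal S$, and recursively $\iota b_n=T\theta\psi_n$ for even $n$. Here $\theta$ substitutes $(Z(y),G_y\circ\iota)$ for $(h_0,G)$. By (6) and induction, $\iota$ is an isometry and $\theta$ preserves laws.

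Put $w'=y+\iota w$. Substitution in (5) gives $Z(w')=\theta Z(w)$ and $h(w')=\theta h(w)$. In particular $E(y+\iota w)=E(w)$ for all $w$. If $u\perp\iota\mathcal H$, then $\langle T\theta f,u\rangle=0$, and $\nu(\theta f\,G_{w'}(u))=0$ by (6) applied to $y$. Thus $\nabla E(w')=\iota\nabla E(w)$.

Identify $\mathcal S$ with $L^2(0,1)$, and let $\Pi_\beta$ project on the subspace generated by $L^2(\beta,1)$. Then $\Pi_0=1$. Each $\Pi_\beta b_n$ is continuous in $\beta$. This is clear for odd $n$. For even $n$ it follows by induction from (10), because $\mathbb E[\psi_n|\mathcal F_\beta]$ is a polynomial in the $G(\Pi_\beta b_m)$, $m<n$, with continuous coefficients.

Finally $\|w'-\Pi_1w'\|\ge\|y\|-\|w\|$. Take $\|y\|$ large and apply the intermediate value theorem. ∎

**Lemma 2.** *Every $w\in\mathcal H$ satisfies:*

*(a) $\nu(h(w)\le x)\le Ce^x$ for $x\ge0$;*

*(b) $\nu\big(1_{h(w)\le0}\,|h(w+u)-h(w)|\big)\le C\|u\|$ for $\|u\|\le1$;*

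*(c) $p(w)\ge\alpha/25-C_0$, with $C_0$ absolute.*

*Proof.* Fix $x\ge0$ and $v_0\ge16(x+1)$. Put $v_n=2^nv_0$, and choose $m$ with $v_m\ge\|T^*w\|^2$. We first estimate the joint law of $(h,Z)$. By Lemma 1 we may assume that there are nested projections $w_n=\Pi_nw$ with $\|w-w_n\|^2=v_n$ for $0\le n\le m$.

Set $w_{m+1}=0$, $r_n=T^*(w_n-w_{n+1})$ and $R_n=T^*(w-w_n)$. Then
$$h=Z+R_n+\sum_{l=n}^mr_l,\qquad\|r_n\|^2\le v_n,\qquad\|R_n\|^2\le v_n .$$
The set $B_n=\{|r_n|>2^{-n-1}\}$ is $\mathcal F_n$-measurable and has measure at most $4^{n+1}v_n$. Also $Z(w)=Z(w_n)+G(w-w_n)+v_n/2$, where the Gaussian term is independent of $\mathcal F_n$. Splitting according to whether $Z(w_n)\le-v_n/8$ gives
$$\nu\big(B_n\cap\{Z\le v_n/8\}\big)\le\alpha e^{-v_n/8}+4^{n+1}v_ne^{-v_n/32}.\tag{18}$$

Let $B=\bigcup_nB_n$. At a point of $B$, let $n$ be the largest index whose $B_n$ contains it. If $h\le x$ and $Z>v_n/8$ there, then $|R_{n+1}|\ge v_n/16$. This last event has measure at most $512/v_n$. Summing over $n$, we obtain
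$$\nu(B\cap\{h\le x\})\le C/v_0,\qquad|h-Z|\le1+|R_0|\ \text{ off }B.\tag{19}$$

For (a), take $v_0=16(x+1)$. Off $B$, the inequality $h\le x$ forces $Z\le x+2$ or $|R_0|>1$. These sets have total measure at most $\alpha e^{x+2}+v_0$.

For (b), take $x=0$ and $v_0=a/2$ with $a\ge32$. Then (19) gives $\nu(h\le0,\,Z>a)\le C/a$, and so $\nu(1_{h\le0}\sqrt{Z_+})\le C$. This bound holds for the original $w$. By (7), $\nu(1_{h\le0}|G_w(u)|)\le C\|u\|$. The other terms of $h(w+u)-h(w)$ are controlled by (a) and Cauchy–Schwarz.

For (c), take $v_0=64$. We have $h\le-1$ on $\{Z\le-3,\ |R_0|\le1\}\setminus B$. By (18), this set has measure at least $\alpha\big(e^{-3}-\sum_ne^{-8\cdot2^n}\big)-C_0$. ∎

**Dynamical analysis: absence of a gap –** Given $w$ and a generated subspace, put
$$\delta=w-\Pi w,\qquad\bar h=h(\Pi w)+\tfrac12\|\delta\|^2,\qquad X=A\delta .$$
Then $\bar h$ is $\mathcal F$-measurable and $h=\bar h+X$. For $\|\delta\|\le1$,
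$$\nu\big(X^2\,1\{\min(h,\bar h)\le1\}\big)\le C\|\delta\|^2.\tag{20}$$
Indeed, $X^2\le4(T^*\delta)^2$ where $|G(\delta)|\le|T^*\delta|$. Elsewhere on the set, $X^2\le4G(\delta)^2$ and $\bar h\le1+2|G(\delta)|$. There we use independence and Lemma 2(a) for $\Pi w$.

For fresh $e$ we have $\nu(\bar h_-Ae)=0$, so (8) gives
$$\langle\nabla E(w),e\rangle=-\nu\big((h_--\bar h_-)Ae\big)-p(w)\langle\delta,e\rangle.\tag{21}$$
By Lemma 1 we can take $e=\delta$ of norm one. Together with (20), this shows that $p(w)\le C+\|\nabla E(w)\|$.

The next lemma linearizes the force despite the jump in the stiffness at contact.

**Lemma 3.** *Consider a sequence of vectors $w$, generated subspaces, chains $(S,e_n)$ and numbers $\sigma\to0$. Assume that $\|\delta\|=O(\sigma)$, $\nu(S)\to c$ and $p(w)\to p$, and that $T^*e_0$ is bounded in $L^4$. Assume also that*
$$\mathcal E=(h_--\bar h_-+1_SX)/\sigma$$
*tends to zero in measure. Put $a_n=\langle\delta,e_n\rangle/\sigma$. Then, for each $n$,*
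$$\langle\nabla E(w),e_n\rangle/\sigma-(J_{c,p}\,a)_n\to0 .$$
*When $c=0$, we replace $e_n$ by zero for $n\ge1$.*

*Proof.* By (11) and (21), we must show that $\nu(\mathcal E\,Ae_n)\to0$. When $c=0$, use $|\nu(1_SX\,G(e_0))|=O(\sigma\sqrt{\nu(S)})$ in place of (11).

By (20), $\mathcal E$ is bounded in $L^2$. By Lemma 2(a), its support has bounded measure. So $\mathcal E\to0$ in $L^{4/3}$.

The function $T^*e_n$ is bounded in $L^4$. By independence and Lemma 2(a), so is the restriction of $G(e_n)$ to $S\cup\{\bar h\le1+G(e_n)^2/4\}$. Hölder's inequality handles these parts.

On the rest of the support of $\mathcal E$, we have $h<0$ and $|G(e_n)|\le\bar h\le|X|$. By (20), this part contributes $O(\sigma)$. ∎

**Proposition 4.** *Consider a sequence $w$ with $\|\nabla E(w)\|\to0$, $c(w)\to c$ and $p(w)\to p$. Let*
$$m=\lim_{b\downarrow0}\ \limsup\ \nu(|h(w)|\le b)$$
*be the density of contacts without force. Then $\Lambda(c,p)\le0$. If $p>0$, then $m=0$.*

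*Proof.* Along a subsequence, choose $\sigma\to0$ so slowly that $\|\nabla E(w)\|\le\sigma^2$ and $\nu(|h|\le\sigma^2)\to m$. Then $\nu(\sigma^2<|h|\le2\sqrt\sigma)\to0$. By Lemma 1 we may arrange that $\|\delta\|=\sigma$. Define the $\mathcal F$-measurable sets
$$S=\{\bar h<-\sqrt\sigma\},\qquad B=\{|\bar h|\le\sqrt\sigma\}.$$
By (20), they agree with $\{h<-\sigma^2\}$ and $\{|h|\le\sigma^2\}$ up to vanishing measure. Thus $\nu(B)\to m$. Along a further subsequence $\nu(S)\to c'$, with $c\le c'+m$.

Let $B'=B\cap\{|h|\le\sigma^2\}$. Since $\nu(1_B\operatorname{sgn}(\bar h)X)=0$,
$$\nu(1_{B'}|\bar h|)\le\sigma^2\nu(B)+\nu(1_{B\setminus B'}|X|)=o(\sigma).$$
So $h/\sigma$, $\bar h/\sigma$ and $X/\sigma$ all tend to zero in measure on $B$. Off $B$, the function $\mathcal E$ of Lemma 3 vanishes except on a set of vanishing measure. Hence $\mathcal E\to0$ in measure.

On $B$, the function $X/\sigma$ is bounded in $L^2$ and $G(\delta)/\sigma$ is bounded in $L^4$. It follows that $\nu(1_BG(\delta)X)=o(\sigma^2)$, that is,
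$$\nu\big(1_B\,G(\delta)\,T^*\delta\big)=-(m+o(1))\,\sigma^2.\tag{22}$$
Cauchy–Schwarz gives $\|1_BT^*\delta\|^2\ge(m-o(1))\sigma^2$. Since $\|T^*\delta\|\le\sigma$, we get $m\le1$ and $\|1_ST^*\delta\|^2\le(1-m+o(1))\sigma^2$.

Now take $e=\delta$ in (21). The integrand $-(h_--\bar h_-)X$ is nonnegative, and it equals $X^2$ on $S'=S\cap\{h<0\}$. Also $\|1_{S'}G(\delta)\|^2=(c'+o(1))\sigma^2$. The triangle inequality yields
$$\sqrt p\ \ge\ \sqrt{c'}-\sqrt{1-m}.$$
If $c'+m>1$, the right side equals
$$\frac{c'+m-1}{\sqrt{c'}+\sqrt{1-m}}\ \ge\ \sqrt{c'+m}-1\ \ge\ \sqrt c-1 .$$
Otherwise $c\le1$. In both cases $\Lambda(c,p)\le0$.

Finally suppose $m>0$. Start a chain on $S$ from
$$e_0=\frac{T(1_BG(\delta))}{\sigma\sqrt{\nu(B)}} .$$
By (22), $a_0\to-\sqrt m$. By Bessel's inequality and Lemma 3, a subsequential limit $a\in\ell^2$ solves $J_{c',p}\,a=0$ with $a_0\ne0$. So $\rho_{c',p}$ has an atom at zero. Its only possible atom is at $-p$, and therefore $p=0$. ∎

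Both $c(w)$ and $p(w)$ are bounded when $\|\nabla E(w)\|\le1$. Compactness turns Proposition 4 into the first assertion of Theorem 2. Lemma 2(c) is the second. ∎

**Dynamical analysis: escape from saddles –** We now prove Theorem 3. Let $\Theta\le1$.

*Dissipation.* Suppose $\|w^k\|\le R$. For $\eta$ small in terms of $R$, the cap in (9) is inactive. By (8), the gradient step $w'=w^k-\eta\nabla E(w^k)$ lowers $E$ by at least $\eta g_k^2/2$.

The noise then adds to $h(w')$ an independent Gaussian of variance $2\eta\Theta$, and a nonnegative constant that can only lower the energy. By the heat equation and Lemma 2(a), it raises $E$ by at most
$$\tfrac12\int_0^{2\eta\Theta}\nu\big(h(w')+\sqrt v\,G(s_k)<0\big)\,dv\le C\eta\Theta .$$
Since $E(0)=\hat\varphi/2$ and $E\ge0$, summation gives
$$\sum_{k<n}\eta g_k^2\le\hat\varphi+C\Theta\,n\eta.\tag{23}$$
By Cauchy–Schwarz, (23) bounds $\|w^n\|$ for $n\eta\le t+1$ by a number $R(t)$ independent of $\eta$ and $\Theta$. Choose $\eta_0(t)\le1/t$ small enough for this radius. By induction, (23) then holds over the whole time interval. This proves (a).

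*Choice of a step.* Suppose (b) fails for some $\varepsilon$, along a sequence with $\Theta\to0$ and $t\ge1/\Theta$. Then $\eta\to0$, and by (23) the time average of $g_k^2$ is at most $C\Theta$. By the one-sided maximal inequality, there is $K=K(\hat\varphi,\varepsilon)$ such that all but a fraction $\varepsilon/3$ of the steps $k_0$ satisfy
$$\frac1n\sum_{k_0\le k<k_0+n}g_k^2\le K\Theta\quad\text{for all windows within the run}.\tag{24}$$
We can therefore choose $k_0$ that violates the conclusion of (b), satisfies (24), and precedes the last fraction $\varepsilon/3$ of the run.

Then $g_{k_0}\to0$. Along a subsequence $(c_{k_0},p_{k_0})\to(c,p)$, with $|\Lambda(c,p)|\ge\varepsilon$. Proposition 4 forces $\Lambda(c,p)\le-\varepsilon$. Hence $p>0$ and $m=0$.

*Amplification of the noise.* Put $\sigma=\sqrt{2\Theta}$ and $\tau=(k-k_0)\eta$. By (9) and (24),
$$\|w^k-w^{k_0}\|\le\sigma\big(\sqrt K\,\tau+\sqrt\tau\big).\tag{25}$$
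Form the chain for $\mathcal K^{k_0}$ and $S=\{h(w^{k_0})<0\}$. As $e_0$ take the normalized sum of the $s_k$ with $0\le\tau<1$.

For bounded $\tau$, both $w^k$ and $\Pi w^k$ lie within $O(\sigma)$ of $w^{k_0}$. Lemma 2(b), applied in both directions, gives $p_k\to p$. Because $m=0$, it also shows that the sets $\{h(w^k)<0\}$ and $\{\bar h<0\}$ agree with $S$ up to vanishing measure. Where the three sets agree, $\mathcal E=0$. So Lemma 3 applies to $w^k$, uniformly for bounded $\tau$.

Project (9) on $e_n$. The noise vectors are orthogonal to $e_n$ for $n\ge1$. By the Arzelà–Ascoli theorem, along a subsequence the coordinates $\langle w^k,e_n\rangle/\sigma$ converge to a solution of
$$a(\tau)=-\int_0^\tau J_{c,p}\,a(v)\,dv+\min(\tau,1)\,(1,0,0,\dots).$$
By (25) and Bessel's inequality, $\|a(\tau)\|_{\ell^2}\le\sqrt K\tau+\sqrt\tau$. The matrix $J_{c,p}$ is bounded, so the solution is unique, and for $\tau\ge1$
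$$\|a(\tau)\|^2=\int\Big(\int_0^1e^{-(\tau-v)\lambda}\,dv\Big)^2\rho_{c,p}(d\lambda).$$
Since $\Lambda(c,p)<0$, this grows exponentially. The contradiction proves Theorem 3. ∎

*Proof of Theorem 4.* The barostat subtracts a constant $\ell_k$, independent of $d$, from every gap. The proof of Theorem 1 applies as written, since the inequalities for far contacts remain valid once $Y\ge4|\ell_k|$.

In $\mathcal H$, subtracting $\ell$ amounts to replacing $\alpha$ by $\alpha e^\ell$. By Lemma 2(c), $\ell_k$ decreases whenever $\alpha e^{\ell_k}>25(C_0+p_*)$. It increases by at most $\eta p_*$ in one step. So $\ell_k$ is bounded above uniformly in time, and Lemmas 2 and 3 and Proposition 4 apply with uniform constants.

The pair $(w,\ell)$ performs gradient descent, with noise on $w$, on the enthalpy
$$\tfrac12\nu\big((h(w)-\ell)_-^2\big)-p_*\ell .$$
This is bounded below along the trajectory and satisfies the Taylor bound (8) on bounded sets. Hence (23) and (24) hold with $g_k^2+(p_k-p_*)^2$ in place of $g_k^2$, and with another constant in place of $\hat\varphi$. In particular $p_{k_0}\to p_*$.

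In the amplification step, $\ell$ changes by $O(\sigma)$. This shifts $h$ and $\bar h$ by the same vanishing constant, which preserves the hypotheses of Lemma 3. The same contradiction follows. ∎

**Frequency scales and the boson peak –** Take either $\hat\varphi>50C_0$ at fixed diameter, or any $p_*>0$ with the barostat. Consider the steps selected in Theorem 3(b) or 4, and let $\varepsilon\to0$. Every limit point $(c,p)$ has $p>0$ and $\Lambda(c,p)=0$, that is,
$$\frac z{2d}=(1+\sqrt p)^2.\tag{26}$$
Near jamming this is the square-root law of [1], with its prefactor: $z-2d\simeq4d\sqrt p$. In terms of the prestress $e=p/c$ it reads $z/2d=(1-\sqrt e)^{-2}$, as proposed in [9].

Inserting (26) in (3) and putting $\lambda=\omega^2$ gives
$$D(\omega)=\frac{\omega^2\sqrt{\omega_{\max}^2-\omega^2}}{\pi\,(\omega^2+\omega_*^2)},\qquad\omega_*=\sqrt p,\qquad\omega_{\max}=2\sqrt{1+\sqrt p}.\tag{27}$$
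This is the spectrum that [6] obtained for the perceptron. It grows as $\omega^2/\omega_*^2$ at low frequency. For small $p$ it has a plateau above $\omega_*\simeq(z-2d)/4d$, and as $p\to0$ it tends to $\sqrt{4-\omega^2}/\pi$. The $\omega^2$ law persists at arbitrarily large fixed $\hat\varphi$, consistent with its observation far from jamming in [3].

**Conclusions –** For harmonic spheres in large dimension, a weakly noisy quench produces the contact law (26) and the spectrum (27). Two mechanisms are responsible. Translation invariance places every accessible force-balanced state in a continuous family of equivalent states, which is incompatible with a gap. Noise removes the states with a positive fraction of unstable modes. The same estimates show that no schedule of bounded duration brings the pressure to zero above a packing fraction of order $d\,2^{-d}$.

The order of limits matters. The states described have small residual forces and are reached after a number of steps that does not grow with $d$. They need not be exact minima at finite $d$. The theorems concern the bulk spectrum, so they do not resolve phonons or localized modes that make up a vanishing fraction of it. We have not proved that there is a sharp jamming density. At exactly zero noise we have proved that the gap closes, and the exclusion of saddles remains open.
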